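\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\st}{\mathsf{start}}
\newcommand{\en}{\mathsf{end}}
\newcommand{\SV}{\mathsf{SV}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Ver}{\mathcal{V}}
\newcommand{\hold}{\mathsf{hold}}
\newcommand{\limit}{\mathsf{lim}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\EXP}[1]{\textup{\textsf{#1EXPTIME}}}

\title{Controller Synthesis for Timeline-based Games\\ with Hidden Timelines}
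\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a timeline-based game, a controller and its environment build a set of timelines subject to temporal rules. Controllers can be synthesized in doubly exponential time when they observe every timeline. We extend this result to games in which some timelines of the environment are hidden. The doubly exponential bound still holds, with constants written in binary, provided that no disjunct of a rule on hidden timelines combines a large lower bound with a large finite upper bound, where large means superpolynomial. This covers all LTL objectives over the rules. It also covers the original winning condition, based on admissible strategies, if the domain rules on hidden timelines are in addition disjunction-free. Dropping either restriction makes the corresponding problem \EXP{3}-complete.
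\end{abstract}

\section{Introduction}

Automated planning asks how an agent can reach its goals, given a model of the world in which it acts. In the \emph{timeline-based} approach, which originated in space operations~\cite{Mus94}, the model is a set of state variables. Their histories, called \emph{timelines}, must obey temporal constraints called \emph{synchronization rules}.

\emph{Timeline-based games}~\cite{GMO20} add an adversary. The controller, Charlie, has to satisfy a set of \emph{system} rules, assuming that the environment, Eve, satisfies a set of \emph{domain} rules. Deciding the winner is \EXP{2}-complete~\cite{GMO20}. Acampora, Geatti, Gigante, Montanari, and Picotti~\cite{AGG24} showed that a controller can also be synthesized in doubly exponential time, by compiling the rules into a deterministic automaton of doubly exponential size.

These results assume that Charlie sees every timeline. They do not apply, for instance, to a fault that he can only infer from a later alarm. The standard remedy is a subset construction on the arena~\cite{Rei84}, which here costs a third exponential. One cannot avoid that cost by first making the deterministic automaton singly exponential, since this is impossible even for qualitative rules~\cite{DMS25}.

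This paper shows that the third exponential can be avoided for a class of games that includes all the fully observable ones. Call a rule \emph{hidden} if it mentions a hidden timeline. For each disjunct of a hidden rule, take the smaller of its largest lower bound and its largest finite upper bound on distances between tokens. The maximum $\rho$ of these numbers is the \emph{rigidity} of the game. For an input of size $n$, we synthesize a controller in time
\[
  2^{2^{(\rho+1)\poly(n)}}
\]
(Theorem~\ref{thm:main}). The objective can be any formula of Linear Temporal Logic (LTL) about the satisfaction of the rules, at finite times or on the whole infinite plan. The bound also holds for the winning condition of~\cite{GMO20,AGG24}, provided that the hidden domain rules are disjunction-free. The synthesis theorem of~\cite{AGG24} corresponds to the case where nothing is hidden, in which $\rho=0$. The procedure remains doubly exponential if each disjunct of a hidden rule is qualitative, or has polynomially bounded constants, or uses large constants only as deadlines, or only as minimum delays. Token durations and rules on visible timelines are unrestricted.

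Neither restriction can be dropped. With unbounded rigidity, the problem is \EXP{3}-complete, already for one system rule and no domain rules, and games of size $O(\log\rho)$ may need controllers with $2^{2^\rho}$ states (Theorem~\ref{thm:lower}). Under the original winning condition, disjunctive hidden domain rules make it \EXP{3}-complete even for $\rho=0$ (Theorem~\ref{thm:adm}).

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} defines the games. Section~\ref{sec:monitors} constructs small deterministic monitors for rules, which Section~\ref{sec:synthesis} uses to synthesize controllers. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes. The lemmas of Section~\ref{sec:monitors} are proved in the appendix.

\section{Related work}\label{sec:related}

The formal model of timeline-based planning that we use goes back to Cialdea Mayer et al.~\cite{COU16}. Over discrete time, plan existence is \textsf{EXPSPACE}-complete~\cite{GMC17}, and it is \textsf{PSPACE}-complete for qualitative problems~\cite{DGL20}. Nondeterministic automata for solution plans were introduced in~\cite{DGM18}. The closest work to ours is~\cite{AGG24}, which gives deterministic automata and derives synthesis from them. Later, Della Monica, Montanari, and Sala~\cite{DMS25} obtained singly exponential deterministic automata for \emph{eager} rules, a subclass of the qualitative disjunction-free ones, and proved the impossibility result mentioned above. These papers assume full observation. We know of no earlier complexity result for timeline-based games with hidden timelines.

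Games of incomplete information were studied by Reif~\cite{Rei84}. Our lower bounds use his idea of letting one player write a computation while the other secretly checks one cell. For LTL on infinite and finite traces, incomplete information does not raise the complexity of synthesis~\cite{KV00,DV16}; see~\cite{ACD26} for recent algorithms. From that literature we take the method of projecting hidden information out of a nondeterministic automaton for the losing plays, and determinizing only afterwards. Our task is to obtain a small enough automaton from synchronization rules. The lower bounds show that, in contrast with LTL, this is not always possible.

Several other ingredients have precedents. The completeness proof of~\cite{AGG24} uses the pointwise minimum of two matchings. Closure under minimum or maximum is a classical tool in constraint satisfaction~\cite{JC95}, and Ang and Mathur~\cite{AM24} keep only maximal partial matches in a monitoring algorithm. Our description of a lattice by few generators is in the spirit of Birkhoff's representation theorem~\cite{Bir37}. The contrast between one-sided bounds and exact distances is familiar from real-time logics~\cite{AFH96}.

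\section{Preliminaries}\label{sec:prelim}

We recall the framework of~\cite{GMO20,AGG24}, add hidden variables to it, and list the results on synthesis that we need.

\subsection{Timeline-based planning}

\begin{defi}[State variable]
A \emph{state variable} $x$ has a finite nonempty domain $V_x$. Each value $v\in V_x$ has a nonempty set $T_x(v)\subseteq V_x$ of successors and duration bounds $1\le d_{\min}\le d_{\max}$, where $d_{\max}$ may be infinite. Each value is either \emph{controllable} or \emph{uncontrollable}.
\end{defi}

The \emph{actions} on $x$ are $\st(x,v)$ and $\en(x,v)$, for $v\in V_x$. An \emph{event} is a possibly empty set of actions. We write plans as finite or infinite words $w=A_0A_1\cdots$, with one event per time unit. In any such word, a \emph{token} for $(x,v)$ is a pair of positions $i<j$ such that $\st(x,v)\in A_i$, $\en(x,v)\in A_j$, and no action on $x$ occurs strictly between $i$ and $j$.

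\begin{defi}[Synchronization rule]
A \emph{rule} has the form
\[
 a_0[x_0=v_0]\to E_1\lor\dots\lor E_k
 \qquad\text{or}\qquad
 \top\to E_1\lor\dots\lor E_k,
\]
with $k\ge1$. It is \emph{triggerless} in the second case, and \emph{disjunction-free} if $k=1$. Each \emph{statement} $E_i$ has the form $\exists a_1[x_1=v_1]\cdots a_h[x_h=v_h]\,.\,\mathcal C$. Its \emph{terms} are $\st(a)$ and $\en(a)$ for its token names $a$, including $a_0$ if present. The clause $\mathcal C$ is a conjunction of \emph{atoms} $T\le_{l,u}T'$, where $T,T'$ are terms, $l\in\mathbb N$, and $l\le u\le\infty$.
\end{defi}

The \emph{anchor} of a statement is the term $\st(a_0)$. The \emph{triggers} of the rule in a word are the positions containing $\st(x_0,v_0)$. To treat triggerless rules in the same way, we give each of their statements an extra unconstrained term as its anchor, and we declare position $0$ to be the only trigger.

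\begin{defi}[Semantics of rules]
A \emph{match} of a statement $E$ in $w$ is a map $\mu$ from the terms of $E$ to positions of $w$ such that:
\begin{enumerate}
\item $(\mu(\st(a)),\mu(\en(a)))$ is a token for $(x,v)$, for each name $a[x=v]$;
\item $l\le\mu(T')-\mu(T)\le u$, for each atom $T\le_{l,u}T'$.
\end{enumerate}
We say that $E$ \emph{serves} position $s$ in $w$ if some match sends the anchor to $s$. A rule serves $s$ if one of its statements does. On an infinite word, a rule \emph{holds at time $t$} if $t\ge1$ and it serves every trigger $s<t$ in $A_0\cdots A_t$. It \emph{holds in the limit} if it serves every trigger in the whole word.
\end{defi}

Thus, a rule holds at time $t$ if it is satisfied by the plan built up to the ending actions of time $t$. A position served in a word is served in all its extensions.

\subsection{Timeline-based games}

\begin{defi}[Game with hidden timelines]
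A \emph{game} is a tuple $G=(\SV_C,\SV_E,H,\Sys,\Dom)$. The sets $\SV_C$ and $\SV_E$ contain the variables of Charlie and of Eve, and $\Sys$ and $\Dom$ are the sets of \emph{system} and \emph{domain} rules. The variables in $H\subseteq\SV_E$ are \emph{hidden}, and all their values are uncontrollable. The other variables are \emph{visible}. A rule is \emph{hidden} if it mentions a hidden variable, and \emph{visible} otherwise.
\end{defi}

At each time $t=0,1,\ldots$, four possibly empty moves are played. Charlie ends some running tokens with controllable values, and then Eve ends some with uncontrollable values. Next, Charlie starts a token on each of his variables that has no running token, and then Eve does the same. A token can be ended once its duration reaches $d_{\min}$, and must be ended when it reaches $d_{\max}$. Initial values are arbitrary, and later ones must respect $T_x$. The event $A_t$ is the union of the four moves. Since it determines them, we identify a \emph{play} with the word $A_0A_1\cdots$. A \emph{history} is a finite initial sequence of moves.

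A strategy for Eve chooses a legal move as a function of the history. A strategy for Charlie does so as a function of the \emph{observation}, which is the history with the actions on $H$ deleted. A \emph{controller} is a Moore machine implementing a winning strategy for Charlie: each state outputs a move, and the next state depends on the visible part of Eve's reply.

For $H=\emptyset$, these are the games of~\cite{AGG24}, up to the following conventions. A waiting move is spelled out as a sequence of empty moves, since interrupting it could reveal a hidden event. Transitions and durations are enforced as conditions on moves. Triggerless rules are primitive, and no rule is tested on the empty plan.

We use LTL formulas whose propositions are the actions and, for each rule $R$, the symbols $\hold_R$ and $\limit_R$. The former is true at the times at which $R$ holds. The latter is true at all times if $R$ holds in the limit, and false at all times otherwise. A set of rules as a subscript denotes a conjunction.

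\begin{defi}[Winning conditions]
A strategy for Charlie wins for an \emph{LTL objective} $\varphi$ if all the plays consistent with it satisfy $\varphi$. A strategy for Eve is \emph{admissible} if its outcome against every strategy for Charlie satisfies $\F\hold_\Dom$. A strategy for Charlie wins for the \emph{admissibility condition} if its outcome against every admissible strategy satisfies $\F\hold_\Sys$.
\end{defi}

The admissibility condition is the one of~\cite{GMO20,AGG24}. Typical LTL objectives are $\F\hold_\Dom\to\F\hold_\Sys$ and, for systems that run forever, $\limit_\Dom\to\limit_\Sys$.

\begin{defi}[Rigidity]
Consider the atoms of a statement $E$ that relate two different token names. Let $L(E)$ be their largest lower bound and $U(E)$ their largest finite upper bound. The \emph{rigidity} of $E$ is $\rho(E)=\min(L(E),U(E))$. The rigidity of a game is the largest rigidity of a statement of a hidden rule. All empty maxima are $0$.
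\end{defi}

As an example, the following rule links a hidden fault to a visible alarm:
\[
a[\mathit{wheel}=\mathsf{Stuck}]\to\exists b[\mathit{alarm}=\mathsf{On}]\,.\,\st(a)\le_{0,3600}\st(b).
\]
Its statement has rigidity $0$. With the bounds $2,3600$ it would have rigidity $2$, and with the bounds $3600,3600$ it would have rigidity $3600$.

Throughout, $n$ is the size of the game together with its objective, with constants in binary. In particular, the rigidity is at most $2^n$.

\subsection{Synthesis}

We write NBA for nondeterministic B\"uchi automaton, and use the following standard facts.
\begin{itemize}
\item[(F1)] An LTL formula $\varphi$ can be translated into an NBA with $2^{O(|\varphi|)}$ states~\cite{VW94}. The intersection of NBAs with $K_1,\dots,K_j$ states is recognized by an NBA with $jK_1\cdots K_j$ states.
\item[(F2)] An NBA with $K$ states can be turned into an equivalent deterministic parity automaton with $2^{O(K\log K)}$ states and $O(K)$ priorities~\cite{Pit07}.
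\item[(F3)] In a parity game with $P$ positions and $d$ priorities, the winner and a positional winning strategy can be computed in time $P^{O(d)}$~\cite{Zie98}. Reachability games are solvable in polynomial time.
\end{itemize}
The constructions in (F1) and (F2) take time polynomial in the stated bounds and the size of the alphabet.

\section{Deterministic monitors for synchronization rules}\label{sec:monitors}

In this section, we construct automata that check whether a chosen set of positions is served. The set is chosen by attaching one of the commands $\mathsf{skip}$, $\mathsf{add}$, and $\mathsf{restart}$ to each event. The \emph{watched set} $X$ is initially empty. At position $t$, the three commands change it to $X$, $X\cup\{t\}$, and $\{t\}$, respectively.

\begin{defi}[Monitor]
A \emph{monitor} for a statement, or for a rule, is a deterministic finite automaton that reads events with commands. It accepts if and only if the statement, or the rule, serves every position of the final watched set in the word of events read.
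\end{defi}

\subsection{Partial matches}

Fix a statement $E$ with $m$ terms. Let $N$ be the largest finite constant in its atoms, and write $\rho$ for $\rho(E)$ in this section. Fix also a word $w=A_0\cdots A_{t-1}$. The following notion plays the role of the matching structures of~\cite{AGG24}. The value $t$ stands for a position that has not been read yet.

\begin{defi}[Partial match]
A \emph{partial match} in $w$ is a map $f$ from the terms of $E$ to $\{0,\dots,t\}$ such that:
\begin{itemize}
\item[(P1)] for each name $a[x=v]$, the pair $(f(\st(a)),f(\en(a)))$ is one of the following:
 \begin{itemize}
 \item a token of $w$ for $(x,v)$;
 \item a pair $(i,t)$ with $i<t$, $\st(x,v)\in A_i$, and no action on $x$ after position $i$;
 \item the pair $(t,t)$;
 \end{itemize}
\item[(P2)] for each atom $T\le_{l,u}T'$, we have $\min(f(T)+l,\,t)\le f(T')\le f(T)+u$.
\end{itemize}
A term $T$ is \emph{pending} in $f$ if $f(T)=t$. We denote by $\Lambda$ the set of partial matches in $w$ and, for $s<t$, by $\Lambda_s$ the set of those that send the anchor to $s$.
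\end{defi}

\begin{defi}[Completion]
Let $w'$ be a finite word, and let $\eta$ map the pending terms of $f$ to positions of $w'$. The pair $(w',\eta)$ is a \emph{completion} of $f$ if the map equal to $t+\eta$ on the pending terms, and to $f$ elsewhere, is a match in $ww'$. We write $\Comp(f)$ for the set of completions of $f$, and $\Comp(Y)$ for $\bigcup_{f\in Y}\Comp(f)$.
\end{defi}

If $\mu$ is a match in $ww'$, then $\min(\mu,t)$ satisfies (P1) and (P2), and $\mu$ arises from one of its completions. Therefore:
\begin{itemize}
\item[(C1)] $E$ serves $s<t$ in $ww'$ if and only if $(w',\eta)\in\Comp(\Lambda_s)$ for some $\eta$;
\item[(C2)] $E$ serves $t+r$ in $ww'$ if and only if $(w',\eta)\in\Comp(\Lambda)$ for some $\eta$ that sends the anchor to $r$.
\end{itemize}

Below, comparisons, minima, and maxima of maps are pointwise.

\begin{lem}[Lattice structure]\label{lem:lattice}
The sets $\Lambda$ and $\Lambda_s$ are closed under $\min$ and $\max$. Hence, a nonempty $\Lambda_s$ has a least element $\lo_s$ and a greatest element $\hi_s$. If $s<r$ and both $\Lambda_s$ and $\Lambda_r$ are nonempty, then $\lo_s\le\lo_r$ and $\hi_s\le\hi_r$.
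\end{lem}

We record the distances of the terms from the end of the word at two levels of precision.

\begin{defi}[Age vector and profile]
The \emph{age vector} of $f$ is $\alpha(f)=\min(t-f,\,N+1)$, and its \emph{profile} is $\pi(f)=\min(t-f,\,\rho+1)$.
\end{defi}

Both maps turn minima into maxima and vice versa, and both vanish exactly on the pending terms. Among partial matches with the same profile, later ones are better if the lower bounds of $E$ are small, and earlier ones are better if its finite upper bounds are small. Accordingly, let $\sqsubseteq$ be the order $\le$ if $L(E)\le U(E)$, and the order $\ge$ otherwise. Let $\sqcap$ be its meet operation.

\begin{lem}[Transfer of completions]\label{lem:transfer}
\leavevmode
\begin{enumerate}
\item Partial matches with the same age vector, possibly in different words, have the same completions.
\item If $f,g\in\Lambda$, $\pi(f)=\pi(g)$, and $f\sqsubseteq g$, then $\Comp(f)\subseteq\Comp(g)$.
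\end{enumerate}
\end{lem}

\subsection{Building the monitors}

There may be exponentially many profiles, so keeping the best partial match for each of them is too expensive. However, these best elements are generated by a small set, which can moreover be shared by all the watched positions. For $\Lambda_s\neq\emptyset$, define
\[
 \kappa_s(f)=\min(\max(f,\lo_s),\hi_s).
\]

\begin{lem}[Few generators]\label{lem:basis}
There is a set $B\subseteq\Lambda$ of at most $m(\rho+2)$ elements whose closure $B^\sqcap$ under $\sqcap$ satisfies $\Comp(\Lambda)=\Comp(B^\sqcap)$ and, whenever $\Lambda_s\ne\emptyset$, $\Comp(\Lambda_s)=\Comp(\kappa_s(B^\sqcap))$.
\end{lem}

The watched set can be compressed as well.

\begin{lem}[Few representatives]\label{lem:reps}
Every $X\subseteq\{0,\dots,t-1\}$ has a subset $X'$ of at most $2m(\rho+1)+1$ elements such that, for all finite words $w'$, the statement $E$ serves all of $X$ in $ww'$ if and only if it serves all of $X'$ in $ww'$.
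\end{lem}

The proofs define $B$ and $X'$ explicitly from $\Lambda$ and $X$. We can now bound the size of the monitors.

\begin{thm}[Size of the monitors]\label{thm:monitor}
Every statement $E$ has a monitor with $2^{(\rho(E)+1)\poly(n)}$ states. Every rule has a monitor with $2^{2^{\poly(n)}}$ states. Both can be built within time bounds of the same form.
\end{thm}

\begin{proof}
Let the \emph{signature} $\sigma(s)$ of a position $s<t$ be $(\alpha(\lo_s),\alpha(\hi_s))$, or $\bot$ if $\Lambda_s=\emptyset$. Since $\alpha$ exchanges minima and maxima, the set $\alpha(B)$ determines $\alpha(B^\sqcap)$, and together with $\sigma(s)\neq\bot$ it determines $\alpha(\kappa_s(B^\sqcap))$. By Lemmas~\ref{lem:transfer}(1) and~\ref{lem:basis}, $\alpha(B)$ therefore determines $\Comp(\Lambda)$, and together with $\sigma(s)$ it determines $\Comp(\Lambda_s)$. This dependence does not involve $w$.

We assign a \emph{summary} to each input, with events $w$ and watched set $X$. For a single statement, it consists of $\alpha(B)$ and $\{\sigma(s)\mid s\in X'\}$. For a rule with statements $E_1,\dots,E_k$, it consists of the $k$ sets $\alpha(B)$ and of $\{(\sigma_1(s),\dots,\sigma_k(s))\mid s\in X\}$, where $\sigma_i$ is the signature for $E_i$.

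Inputs with the same summary have the same accepted continuations. Indeed, after a continuation, the watched set consists of positions $t+r$, with offsets $r$ determined by the continuation, together with $X$ if no restart has occurred. By (C2), the summary and the continuation determine whether the former positions are served. By (C1), and by Lemma~\ref{lem:reps} in the case of a single statement, they also determine whether all of $X$ is served.

There are at most $(N+2)^m=2^{\poly(n)}$ age vectors. The summary for a statement contains $O(m(\rho+1))$ of them. The summary for a rule consists of $k+1$ subsets of sets of size $2^{\poly(n)}$. In both cases, the number $M$ of summaries is within the claimed bound.

To build the automaton, keep a list of inputs with distinct summaries, starting from the empty input. Extend each listed input by each letter, append the extension to the list if its summary is new, and add a transition to the listed input with that summary. A state is final if it is itself an input to be accepted. By induction, any input leads to a state with the same accepted continuations, so the automaton is correct. Listed inputs have length less than $M$, and there are $2^{O(n)}$ letters. The summary and the acceptance of an input of length $t$ are computed in time $(t+2)^{O(n)}$ by enumerating all the partial matches. The total time is $(M+2)^{O(n)}$.
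\end{proof}

\section{Controller synthesis}\label{sec:synthesis}

Fix a game of rigidity $\rho$. We treat its visible and hidden rules differently. The former get large deterministic automata, which Charlie can run on his observations. The latter get small nondeterministic automata, and only those are determinized.

\subsection{From the monitors to the arena}

Consider a monitor running on an infinite word. It \emph{reports success at time $t$} if, after the first $t$ letters, the letter $(A_t,\mathsf{skip})$ would lead it to a final state. This means that the positions watched before the command of time $t$ are all served in $A_0\cdots A_t$. All the automata below keep a bit to recognize time $0$.

To check satisfaction in the limit, we use the breakpoint idea of Miyano and Hayashi~\cite{MH84}. A \emph{ticking pair} consists of two copies of a monitor, one \emph{open} and one \emph{closed}. Positions are added only to the open copy. Whenever the closed copy reports success, the pair \emph{ticks}, and the copies exchange roles from the next time on. The pair ticks infinitely often if and only if every added position is eventually served. Indeed, if all of them are served, the closed copy eventually reports success, since it receives no new positions. Conversely, a copy that receives a position that is never served does not report success again.

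\begin{defi}[Observer]
The \emph{observer} $\Obs$ is the deterministic automaton that reads the visible part of each event and stores:
\begin{enumerate}
\item for each visible variable, its value and the duration of its running token, capped at the largest finite duration bound of that variable;
\item for each visible rule, a monitor and a ticking pair, to both of which every trigger is added.
\end{enumerate}
The \emph{trace} of a play is $(p_0,A_0)(p_1,A_1)\cdots$, where $p_t$ is the state of $\Obs$ before time $t$.
\end{defi}

By Theorem~\ref{thm:monitor}, $\Obs$ has $2^{2^{\poly(n)}}$ states. For each visible rule $R$, the letter $(p_t,A_t)$ determines the value at time $t$ of $\hold_R$, and of a proposition $\tick_R$ saying that the pair for $R$ ticks. Moreover, $\limit_R$ is equivalent to $\mathsf{G}\F\tick_R$.

\begin{lem}[Hidden rules]\label{lem:hidden}
For each hidden rule $R$, one can build in time $2^{(\rho+1)\poly(n)}$ an NBA that reads an infinite word of events, labeled with truth values for $\hold_R$ and $\limit_R$, and accepts if and only if all the labels are correct.
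\end{lem}

\begin{proof}
The automaton checks that the label $\limit_R$ is constant and that $\hold_R$ is false at time $0$. It also runs the four tests below. Each uses its own copies of the monitors for the \emph{individual statements} of $R$. For a trigger $s$, let $c(s)$ be the least $t$ such that $R$ serves $s$ in $A_0\cdots A_t$, or $\infty$ if there is none. Thus, $R$ holds at $t\ge1$ if and only if $c(s)\le t$ for all triggers $s<t$.

\emph{Labels $\hold_R$.} Add each trigger to the monitor of a guessed statement. Whenever $\hold_R$ is labeled true, require all the monitors to report success. If the test passes, these labels are correct. If they are correct, the test passes when each $s$ is assigned to a statement that attains $c(s)$.

\emph{Labels $\neg\hold_R$.} At each trigger, guess whether to restart all the monitors or to skip. Whenever $\hold_R$ is labeled false at a time $t\ge1$, require that no monitor report success. If this requirement is met, the watched set is a singleton $\{s\}$ with $s<t<c(s)$, so the label is correct. If these labels are correct, the test passes when a restart is made exactly at the triggers $s$ such that $c(s)\ge c(s')$ for all earlier triggers $s'$.

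\emph{Label $\limit_R$.} If $\limit_R$ is labeled true, use one ticking pair per statement. Add each trigger to a guessed pair, and require every pair to tick infinitely often. This is possible if and only if every trigger is served.

\emph{Label $\neg\limit_R$.} If $\limit_R$ is labeled false, guess one trigger, add it to all the monitors, and require that none report success afterwards. A B\"uchi condition ensures that the guess is made. This is possible if and only if some trigger is never served.

The tests use $O(n)$ monitors in all, so the bound follows from Theorem~\ref{thm:monitor} and (F1).
\end{proof}

\begin{lem}[Arena]\label{lem:arena}
Suppose that Charlie has to avoid a set of \emph{bad} plays, and that we are given an NBA with $K$ states that accepts the trace of a play if and only if the play is bad. Then, one can decide whether he wins, and build a controller if he does, in time $2^{K^3\cdot2^{\poly(n)}}$.
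\end{lem}

\begin{proof}
Intersect the NBA with an automaton with $2^{O(n)}$ states that checks the legality of the actions on hidden variables, by storing their values and capped durations. Then, delete the hidden actions from the transition labels. The result has $K'=K\cdot2^{O(n)}$ states. It accepts a legal behavior of the visible variables, annotated with the states of $\Obs$, if and only if that behavior is the observation of some bad play. Let $\mathcal P$ be its determinization by (F2). The states of $\Obs$ occur only in the alphabet, so $\mathcal P$ has $2^{O(K'\log K')}$ states and $O(K')$ priorities.

Consider the game of perfect information in which the players move only on the visible variables. A position consists of a state of $\Obs$, a state of $\mathcal P$, and the moves already made at the current time. Both automata advance after every fourth move, and Charlie wins if $\mathcal P$ rejects. This is a parity game.

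Legality is a separate condition for each variable, and Charlie never acts on hidden variables. Hence, his strategies in $G$ are exactly his strategies in the parity game. Moreover, a play of $G$ is consistent with such a strategy if and only if its observation is. It follows that the same strategies are winning in both games.

By (F3), the parity game is solved in time $\bigl(|\Obs|\cdot2^{O(K'\log K'+n)}\bigr)^{O(K')}$, which is within the claimed bound. A positional winning strategy yields a controller whose states are Charlie's positions.
\end{proof}

\subsection{Computing the winning strategy and building the controller}

To handle the admissibility condition, we need to express it as a condition on single plays. Call a history \emph{viable} if Eve has a strategy from it such that all the resulting plays satisfy $\F\hold_\Dom$, evaluated from time $0$.

\begin{lem}[Admissible plays]\label{lem:viable}
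A play is consistent with some admissible strategy if and only if it satisfies $\F\hold_\Dom$ and all its histories are viable.
\end{lem}

\begin{proof}
Every play consistent with a strategy for Eve is its outcome against some strategy for Charlie: he repeats his moves from that play for as long as the observations agree with it. So, a strategy for Eve is admissible if and only if all the plays consistent with it satisfy $\F\hold_\Dom$. Such a strategy witnesses the viability of every history consistent with it, which proves one direction.

Conversely, let Eve follow the given play for as long as Charlie does. If he first deviates at a history $h$, she switches to a strategy witnessing the viability of $h$. The resulting strategy is admissible.
\end{proof}

We can now prove the main result.

\begin{thm}[Synthesis with hidden timelines]\label{thm:main}
Given a game of rigidity $\rho$, one can decide whether Charlie wins, and build a controller if he does, in time $2^{2^{(\rho+1)\poly(n)}}$:
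\begin{enumerate}
\item for every LTL objective;
\item for the admissibility condition, if the hidden domain rules are disjunction-free.
\end{enumerate}
For arbitrary games, both problems can be solved in triply exponential time.
\end{thm}

\begin{proof}
(1) In the negation of the objective, replace $\limit_R$ by $\mathsf{G}\F\tick_R$ for each visible rule $R$, and translate the result into an NBA by (F1). Run this NBA on the trace. The actions and the propositions of the visible rules are read off the letters. The propositions of the hidden rules are guessed, and verified by the automata of Lemma~\ref{lem:hidden}. The product has $2^{(\rho+1)\poly(n)}$ states, and it accepts the trace of a play if and only if the play violates the objective. Apply Lemma~\ref{lem:arena}.

(2) Let $\mathcal Q$ be the deterministic automaton on traces that stores the values and capped durations of the hidden variables, a monitor for each hidden domain rule with all triggers added, and a flag recording whether $\hold_\Dom$ has been true. A monitor for a disjunction-free rule is a monitor for its only statement. Hence, $\mathcal Q$ has $2^{(\rho+1)\poly(n)}$ states.

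Consider the game graph whose positions consist of a state of $\Obs$, a state of $\mathcal Q$, and the moves already made, on all variables, at the current time. A history is viable if and only if Eve can force the flag to be set from the corresponding position. These positions are computed by (F3), in time polynomial in $|\Obs|\cdot|\mathcal Q|\cdot2^n$.

The state of $\mathcal Q$ and the letter $(p_t,A_t)$ determine the four positions visited at time $t$. Delete the transitions of $\mathcal Q$ for which one of these positions is not viable, and make the flagged states accepting. By Lemma~\ref{lem:viable}, the resulting B\"uchi automaton accepts the trace of a play if and only if the play is consistent with an admissible strategy. Charlie has to avoid those such plays that violate $\F\hold_\Sys$. We intersect the automaton with the NBA built in (1) for this objective, and apply Lemma~\ref{lem:arena}.

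In an arbitrary game, we have $\rho\le2^n$, and $\mathcal Q$ has $2^{2^{\poly(n)}}$ states by the second bound of Theorem~\ref{thm:monitor}. Lemma~\ref{lem:arena} then applies with $K=2^{2^{\poly(n)}}$, which gives the last claim.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that the restrictions needed for a doubly exponential bound cannot be removed. Call a game \emph{simple} if it has no domain rules and its only system rule $R$ is triggerless. In a simple game, the admissibility condition coincides with the objective $\F\hold_R$, which asks for some statement of $R$ to have a match.

\subsection{Encoding computations}

Fix an alternating Turing machine $M$. Let $\xi$ be an input, let $N\ge2$, and let $K=2^N\ge|\xi|+2$. The tape has $K$ cells and initially contains ${\vdash}\,\xi\,\square\cdots\square\,{\dashv}$, with the head on $\vdash$. The end markers are never crossed or overwritten. We assume that each pair of a state and a symbol has two transitions, numbered $0$ and $1$, that all computations halt, and that a halting configuration is its own successor. Alternating space $S$ equals deterministic time $2^{O(S)}$~\cite{CKS81}. Hence, every language in \EXP{3} is decided by such a machine with $N=2^{\poly(|\xi|)}$, and every language in \EXP{2} with $N=\poly(|\xi|)$.

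Let the players build an infinite sequence of letters $z_i=(c_i,d_i,e_i)$. First, Charlie chooses a bit $d_i$ and a symbol $c_i$. This is a tape symbol, or a pair of a state and a tape symbol, or a marker $\triangleright$ that is allowed only for $i=0$. Then, Eve chooses a bit $e_i$.

The intended sequence has $c_0=\triangleright$, followed by consecutive configurations of length $K$. If $c_i$ carries the head, the transition taken is $d_i$ in an existential state and $e_i$ in a universal one. In the intended sequence, $c_0,\dots,c_K$ are thus fixed by $\xi$, and
\[
 c_{i+K}=\mathit{next}(z_{i-1},z_i,z_{i+1})\qquad(i\ge1)
\]
for a function $\mathit{next}$ depending only on $M$. In an arbitrary sequence, call an index $j$ \emph{correct} if $c_j$ has the value prescribed by these conditions. Since $M$ halts, there is a first index that is incorrect or carries a halting state. The sequence is \emph{good} if that index is correct and its state is accepting. Charlie can force a good sequence if and only if $M$ accepts $\xi$.

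A \emph{ruler} is a sequence of bits $r_0r_1\cdots$ whose ones occupy exactly one residue class modulo $K$. We define a deterministic automaton $\Ver$ with $O(|\xi|+1)$ states that reads the pairs $(z_i,r_i)$ and tests some indices for correctness.
\begin{itemize}
\item If $r_0=1$, it tests the indices $0,\dots,K$. It counts through the first $|\xi|+2$ symbols, and then expects blanks until the next one of the ruler, where it expects $\dashv$.
\item If $r_j=1$ and the previous one of the ruler is at an index $i\ge1$, it compares $c_j$ with $\mathit{next}(z_{i-1},z_i,z_{i+1})$, which it has stored.
\end{itemize}
A failed test leads to an absorbing state $\err$. Otherwise, an accepting state of $M$ in the current letter leads to an absorbing state $\acc$, and a rejecting one leads to $\err$. Since every index is tested under some ruler, we have:
\begin{itemize}
\item[(V1)] on a good sequence, $\Ver$ reaches $\acc$ under every ruler;
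\item[(V2)] on any other sequence, $\Ver$ reaches $\err$ under some ruler.
\end{itemize}

\subsection{Large rigidity}

\begin{thm}[Lower bounds for simple games]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Deciding whether Charlie wins a simple game is \EXP{3}-hard.
\item For simple games of rigidity $0$, it is \EXP{2}-hard.
\item For each $N\ge2$, there is a simple game of size $O(\log N)$ and rigidity $N$ that Charlie wins, and in which every controller has at least $2^{2^N}$ states.
\end{enumerate}
\end{thm}

\begin{proof}
We let Eve run $\Ver$ in secret, producing the ruler with a hidden $N$-bit counter. Let $\delta$ be the transition function of $\Ver$, and call the time interval $[iN,(i+1)N)$ \emph{block $i$}. There are four variables, with all values uncontrollable:
\begin{itemize}
\item $x$ belongs to Charlie and has values $(c,d)$. All transitions are allowed, except those into a value with $c=\triangleright$.
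\item $e$ belongs to Eve, is visible, and has values $0$ and $1$. All transitions are allowed.
\item $h$ is hidden and has values $(q,z,r)$, where $q$ is a state of $\Ver$ and $(z,r)$ is an input letter of $\Ver$. Such a value can be followed by any value with state $\delta(q,z,r)$.
\item $y$ is hidden and has values $(b,k)$, a bit and a carry. All transitions are allowed.
\end{itemize}
Tokens of $y$ last exactly one time unit, and all the others exactly $N$. The values of $x$ and $e$ in block $i$ form $z_i$. The rule has one statement for each combination of values in each of the following cases:
\begin{itemize}
\item[(S1)] a token of $x$ with $\triangleright$ starts together with a token of $h$ whose state is not initial;
\item[(S2)] a token $(q,z,r)$ of $h$ starts together with a token of $x$ or $e$ that disagrees with $z$;
\item[(S3)] a token of $h$ starts together with a token $(b,0)$ of $y$, or it contains two consecutive tokens $(b,k)$ and $(b',k')$ of $y$ with $k'\ne b\land k$;
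\item[(S4)] a token $(q,z,r)$ of $h$ ends together with a token $(b,k)$ of $y$, and $r\ne b\land k$;
\item[(S5)] there are $a[y=(b,k)]$ and $a'[y=(b',k')]$ with $\st(a)\le_{N,N}\st(a')$ and $b'\ne b\oplus k$;
\item[(S6)] there is a token $(q,z,r)$ of $h$ with $\delta(q,z,r)=\acc$.
\end{itemize}
Outside (S5), only the relations $\le_{0,0}$ and $\le_{0,\infty}$ are needed. The game has rigidity $N$ and size polynomial in $|\xi|+\log N$.

The statements (S3)--(S5) have no match exactly when the following holds. The blocks of $y$ spell consecutive numbers modulo $K$, least significant bit first and with the right carries, and $r$ is $1$ precisely in the blocks that spell $K-1$. In that case, the bits $r$ form a ruler. Every ruler arises from some initial number.

Suppose that $z_0z_1\cdots$ is good. If none of (S1)--(S5) has a match, then $h$ records the run of $\Ver$ on this sequence under some ruler, so (S6) has a match by (V1). Thus, Charlie wins the play whatever the hidden timelines are. Suppose instead that the sequence is not good. Take a ruler as in (V2), and let $y$ and $h$ record the corresponding counter and run. Then, no statement has a match. Since Charlie's moves do not depend on $y$ and $h$, a strategy of his is winning if and only if it forces a good sequence. Taking $N=2^{\poly(|\xi|)}$ proves~(1).

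For (2), take $N=\poly(|\xi|)$ and add a variable with a single value of duration $1$. In (S5), replace the atom by a chain of $N$ consecutive tokens of this variable, leading from $\st(a)$ to $\st(a')$. All lower bounds in atoms are now $0$.

For (3), let $\xi$ be empty, and let $M$ be a deterministic machine that counts in binary on its $K-2$ inner cells and then accepts, taking at least $2^{K-2}$ steps. The game has size $O(\log N)$, and Charlie wins it. Run a controller against the constant choice $e_i=0$. The resulting sequence is good, so its first accepting symbol has an index $j>K2^{K-2}\ge2^K$. The state of the controller before its starting move at time $iN$ determines $z_i$, and hence also its state before the starting move at time $(i+1)N$. If these states coincided for two blocks $i<i'\le j$, an accepting symbol would already occur at index $j-(i'-i)$. So, the controller has more than $2^K$ states.
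\end{proof}

On the games in (3), Theorem~\ref{thm:main} gives the bound $2^{2^{N\poly(\log N)}}$. Its dependence on the rigidity is thus optimal, up to a polylogarithmic factor in the top exponent.

\subsection{Disjunctive domain rules}

An admissible strategy must cope with every move Charlie could make, including those he never makes. We use this to enforce the correctness of the counter without (S5).

\begin{thm}[Lower bound for admissibility]\label{thm:adm}
If hidden domain rules may contain disjunctions, then deciding whether Charlie wins for the admissibility condition is \EXP{3}-hard, even for games of rigidity $0$.
\end{thm}

\begin{proof}
We modify the game of Theorem~\ref{thm:lower}(1), where $N=2^\nu$. Give $y$ a new value $\off$, of duration $1$, which can follow any value and is followed only by itself. Delete (S5), and add:
\begin{itemize}
\item[(S7)] a token $\off$ of $y$ is contained in a token of $h$ whose state is not $\err$.
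\end{itemize}

For $0\le j<\nu$, give Eve a visible variable $\mathit{clk}_j$ that alternates between $0$ and $1$, with tokens of duration $2^j$. The values of these variables during a token of $y$ form its \emph{address}. Each address occurs once per block, at the same place in every block. We also add variables whose tokens last one block: binary variables $\mathit{ask}_0,\dots,\mathit{ask}_{\nu-1}$ of Charlie, which form the \emph{challenge} of the block; a hidden binary variable, which gives its \emph{answer}; and a visible variable $\mathit{blk}$ of Eve with a single value.

One domain rule is triggerless and requires a token $\off$. For each value $(b,k)$, two further domain rules are triggered by the tokens of $y$ with that value. For such a token $a$ in block $i$, they require that:
\begin{itemize}
\item[(D1)] the challenge of block $i+1$ differs from the address of $a$, or its answer is $b$;
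\item[(D2)] the challenge of block $i+2$ differs from the address of $a$, or its answer is $b\oplus k$.
\end{itemize}
Each of these rules has $2\nu+1$ statements. The relevant block is reached by a chain of tokens of $\mathit{blk}$, the first of which contains $a$. A difference in bit $j$ is witnessed by a token of $\mathit{clk}_j$ containing $a$ and a token of $\mathit{ask}_j$, in the relevant block, with the opposite value. All lower bounds in atoms are $0$, and the game has size polynomial in $|\xi|$.

We claim that the pattern (S5) occurs in no play consistent with an admissible strategy. Suppose that it occurs with $a$ in block $i$ and $a'$ in block $i+1$. Charlie could play in the same way until block $i+2$, and there use their common address as the challenge. Then, (D2) for $a$ and (D1) for $a'$ demand different answers, so $\hold_\Dom$ is false at all times after the start of $a'$. It is also false up to the start of $a'$, since no token $\off$ precedes $a'$. This contradicts admissibility.

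Suppose that $M$ accepts $\xi$, and let Charlie force a good sequence, with arbitrary challenges. Consider an outcome against an admissible strategy in which (S1)--(S4) have no match. If $\off$ first occurs in block $i$, then by the claim $r_0\cdots r_{i-1}$ is a prefix of a ruler. By (V1), the state of $h$ in block $i$ is not $\err$, so (S7) has a match. If $\off$ never occurs, the bits $r$ form a ruler, and (S6) has a match. Thus, Charlie wins.

Suppose that $M$ rejects $\xi$. Fix a strategy for Charlie, and let all the variables $\mathit{clk}_j$ start at $0$. Some choice of $e_0e_1\cdots$ leads to a sequence that is not good. By (V2), $\Ver$ enters $\err$ under some ruler, on reading some index $j$. Let Eve play these bits $e_i$ whatever Charlie does. She runs the counter for that ruler in blocks $0,\dots,j$, and plays $\off$ afterwards. On $h$, she records the run of $\Ver$ on the letters actually played, with $r=0$ after block $j$.

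In each block, Eve sees the challenge before choosing the answer. At most one trigger of (D1) and one of (D2) constrain that answer, and they agree because the counter is correct. She answers accordingly. All the domain rules then hold at time $(j+3)N$, whatever Charlie does, so her strategy is admissible. Against the fixed strategy of Charlie, no system statement has a match.
\end{proof}

Combining these bounds with Theorem~\ref{thm:main} gives the following classification.

\begin{cor}[Complexity]
Deciding whether Charlie wins a game with hidden timelines is \EXP{3}-complete, both for LTL objectives and for the admissibility condition. If the rigidity is bounded by a fixed polynomial in $n$, then the problem is:
\begin{enumerate}
\item \EXP{2}-complete for LTL objectives;
\item \EXP{2}-complete for the admissibility condition with disjunction-free hidden domain rules;
\item \EXP{3}-complete for the admissibility condition with arbitrary domain rules.
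\end{enumerate}
\end{cor}

By the time hierarchy theorem, the \EXP{3}-complete cases have no doubly exponential algorithm.

\section{Conclusions and Future Work}\label{sec:concl}

We have extended doubly exponential controller synthesis from fully observable timeline-based games to games with hidden timelines and polynomially bounded rigidity. The extension covers all LTL objectives, and it covers the admissibility condition when the hidden domain rules are disjunction-free. Without these restrictions, one more exponential is necessary and sufficient.

Rigidity is a syntactic measure. It is large whenever a statement contains both a long minimum delay and a long deadline, even if the two never interact. A measure based on the graph of the atoms might give the same upper bound for more games. On the practical side, our monitors are built by exploring representative inputs, and an implementation would benefit from updating their generators directly.

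\appendix
\section{Proofs of the lemmas of Section~\ref{sec:monitors}}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
Consider the pairs $(i,j)$ allowed by (P1) for a name $a[x=v]$. In each of them, $j$ is the first position after $i$ with an action on $x$, or $t$ if there is none. Thus, $j$ is a nondecreasing function of $i$, and the allowed pairs form a chain. It follows that (P1) is preserved by $\min$ and $\max$.

Each inequality in (P2) has the form $\phi(f(T_1))\le\psi(f(T_2))$, with $\phi$ and $\psi$ nondecreasing. Nondecreasing functions commute with $\min$ and $\max$, so these inequalities are preserved too. Hence, $\Lambda$ is closed under both operations, and so is each $\Lambda_s$.

For $s<r$, the partial match $\min(\lo_s,\lo_r)$ belongs to $\Lambda_s$, whence $\lo_s\le\lo_r$. Likewise, $\max(\hi_s,\hi_r)$ belongs to $\Lambda_r$, whence $\hi_s\le\hi_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
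In both items, the two partial matches $f$ and $g$ have the same pending terms. Let $(w',\eta)$ be a completion of $f$. We show that it is a completion of $g$. By symmetry, this also suffices for item~(1).

Consider a name $a[x=v]$. If neither endpoint is pending, (P1) says that $g$ maps them to a token. If both are pending, the requirement depends only on $(w',\eta)$. Otherwise, only $\en(a)$ is pending. By (P1), $g(\st(a))$ is then the last position of the word of $g$ with an action on $x$, and it contains $\st(x,v)$. Since $(w',\eta)$ completes $f$, the position $\eta(\en(a))$ is the first one of $w'$ with an action on $x$, and it contains $\en(x,v)$. The two positions therefore form a token.

Consider an atom $T\le_{l,u}T'$. If neither term is pending, the atom follows from (P2) for $g$. If $T$ is pending, then so is $T'$ by (P2), and the atom depends only on $\eta$. In the remaining case, only $T'$ is pending. Let $\Delta_f$ be the length of the word of $f$ minus $f(T)$, and define $\Delta_g$ likewise. We know that
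\[
 l\le\Delta_f+\eta(T')\le u,
\]
and we need the same inequalities for $\Delta_g$. We may assume that $\Delta_f\ne\Delta_g$.

In item~(1), both numbers then exceed $N$. This forces $u=\infty$ and gives $l\le N<\Delta_g$, as required.

In item~(2), both numbers exceed $\rho$. Moreover, $T$ and $T'$ belong to different names. Otherwise, they would be the start and the end of one name, and (P1) would give $f(T)=g(T)$. There are two cases.
\begin{itemize}
\item If $L(E)\le U(E)$, then $l\le\rho<\Delta_g$, which gives the lower bound. Also, $f\le g$ implies $\Delta_g\le\Delta_f$, which gives the upper bound.
\item If $L(E)>U(E)$, then $u\ge\Delta_f>\rho=U(E)$ forces $u=\infty$. Also, $f\ge g$ implies $\Delta_g\ge\Delta_f$, which gives the lower bound.\qedhere
\end{itemize}
\end{proof}

The last two proofs use three properties of $\kappa_s$. They follow from its definition, from Lemma~\ref{lem:lattice}, and from the fact that $\pi$ exchanges minima and maxima.
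\begin{itemize}
\item[(K1)] $\kappa_s$ maps $\Lambda$ into $\Lambda_s$, and it fixes every element of $\Lambda_s$.
\item[(K2)] $\kappa_s$ is monotone for $\le$, and hence for $\sqsubseteq$.
\item[(K3)] $\pi(\kappa_s(f))=\max(\min(\pi(f),\pi(\lo_s)),\pi(\hi_s))$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
For each term $T$ and each $i\in\{0,\dots,\rho+1\}$, the set $\{f\in\Lambda\mid\pi(f)(T)=i\}$ is closed under $\min$ and $\max$. If it is nonempty, let $g_{T,i}$ be its $\sqsubseteq$-greatest element. Let $B$ consist of these at most $m(\rho+2)$ elements. By Lemma~\ref{lem:lattice}, $B^\sqcap\subseteq\Lambda$.

Given $f\in\Lambda$, let $g\in B^\sqcap$ be the meet of the elements $g_{T,\pi(f)(T)}$ over all the terms $T$. For each $T$, we have
\[
 f\sqsubseteq g\sqsubseteq g_{T,\pi(f)(T)}.
\]
The profiles of the two outer elements agree at $T$, so $\pi(g)(T)=\pi(f)(T)$. Hence, $\pi(g)=\pi(f)$, and Lemma~\ref{lem:transfer}(2) gives $\Comp(f)\subseteq\Comp(g)$. This proves that $\Comp(\Lambda)=\Comp(B^\sqcap)$.

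If moreover $f\in\Lambda_s$, then $f=\kappa_s(f)\sqsubseteq\kappa_s(g)$ by (K1) and (K2), and these two elements have the same profile by (K3). Hence, $\Comp(f)\subseteq\Comp(\kappa_s(g))$. Since $\kappa_s(B^\sqcap)\subseteq\Lambda_s$, the second equality follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reps}]
If $\Lambda_s=\emptyset$ for some $s\in X$, then $s$ is served in no extension of $w$, and we take $X'=\{s\}$.

Otherwise, group the positions $s\in X$ according to the pair $(\pi(\lo_s),\pi(\hi_s))$. By Lemma~\ref{lem:lattice}, each of the $2m$ coordinates of this pair is nonincreasing in $s$. As the coordinates range over $\{0,\dots,\rho+1\}$, there are at most $2m(\rho+1)+1$ groups. Let $X'$ contain the least position of each group if $\sqsubseteq$ is $\le$, and the greatest one otherwise.

Let $s\in X$, let $r\in X'$ be in the same group, and let $f\in\Lambda_r$. By (K3) and (K1),
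\[
 \pi(\kappa_s(f))=\pi(\kappa_r(f))=\pi(f).
\]
If $\sqsubseteq$ is $\le$, then $r\le s$, so $f\le\hi_r\le\hi_s$ and $\kappa_s(f)\ge f$. Otherwise, $r\ge s$, so $f\ge\lo_r\ge\lo_s$ and $\kappa_s(f)\le f$. In both cases, $f\sqsubseteq\kappa_s(f)\in\Lambda_s$. Lemma~\ref{lem:transfer}(2) now gives $\Comp(\Lambda_r)\subseteq\Comp(\Lambda_s)$. By (C1), $s$ is served in every extension of $w$ in which $r$ is served.
\end{proof}

\end{document}
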